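\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MTE}{\mathrm{MTE}}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{\bf How Much Selection on Gains Can Hide Outside the Support of the Propensity Score?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for essential heterogeneity check whether the outcome regression is affine in the propensity score on its observed support. In the unrestricted model this says nothing about marginal treatment effects (MTE) elsewhere. We ask what it says when gains and resistance to treatment are driven by independent factors with unknown distributions, as in a Roy model with independent costs. The answer depends on the first-stage link. For the standard links, an affine regression on any interval rules out essential heterogeneity everywhere, and we find the exact smoothness threshold for this conclusion. Our main result is quantitative. With a logit link, bounded outcomes and factors that sort in one direction, a regression within $\delta$ of a line on one interval puts the whole MTE curve within $C\sqrt{\delta}$ of a constant in $L^1$. The exponent is sharp, and we obtain its exact value for skewed logistic links. For the logit, honest confidence intervals for the average treatment effect have optimal length $n^{-1/4}$ under the null. We also show that projecting out first-stage scores can discard the direction in which weak selection on gains appears.

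\medskip
\noindent\textbf{Keywords:} Generalized Roy model; External validity; Decomposition of probability laws; Unique continuation; Honest confidence intervals
\end{abstract}

\section{Introduction}

An instrumental variables estimate can be read as the average treatment effect (ATE) when the marginal treatment effect does not vary with unobserved resistance to treatment. Such variation is called essential heterogeneity (Heckman, Urzua and Vytlacil, 2006). Heckman, Schmierer and Urzua (2010) test for it. Li, Mao and Song (2026, hereafter LMS) show that, without additive separability, the testable content of its absence is an affine regression of the outcome on the propensity score over the observed support. That support is often short: in the application of LMS, 96\% of the midline scores are below $0.30$. To pass from the affine restriction back to the null, LMS require a full support condition.

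The gap arises because their model allows any MTE curve outside the support. Two features of the problem are left unused by this argument. Essential heterogeneity is a concern because people act on their gains, and the test maintains a smooth first stage such as a probit or logit. We ask whether people can act on their gains, under such a first stage, and still produce a flat or nearly flat MTE on the observed support. We formalize selection on gains by a linear factor model in which the number, distributions and loadings of the factors are unknown and may all depend on the covariates.

Our first result concerns exact flatness. If the link is smooth enough, an affine regression on any interval, however short, implies the global null. The probit, logit, complementary log-log and finite-mean Student links qualify, and the smoothness threshold is sharp.

Our second and main result concerns approximate flatness, which is all that a sample can establish. Extrapolation by smoothness is usually very unstable. Here it is stable at a polynomial rate, with an exponent that does not depend on the length or position of the observed interval. For generalized logistic links with exponential tail rates $\lambda_-$ and $\lambda_+$, a departure of size $\delta$ from the affine restriction can conceal an extrapolation error of order
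\[
\delta^{\kappa},\qquad \kappa=\frac{\min(\lambda_-,\lambda_+)}{\lambda_-+\lambda_+},
\]
and no more. For the logit, $\kappa=1/2$. The optimal length of an honest confidence interval for the ATE, evaluated under the null, is $n^{-\kappa/2}$. These results require bounded outcomes and factors that all sort people in the same direction. Without the latter condition, no positive exponent is valid.

Our third result concerns the test itself. Weak selection on gains bends the regression along the density of the link, whatever the distribution of the gains. When the conditional ATE is a nonzero constant, this is one of the directions that the projection of LMS removes.

There are two technical obstacles. First, a smooth distribution of total resistance need not have smooth factors, and ours may be discrete. A quadratic identity for characteristic functions shows that the regression of each factor on the total inherits the smoothness anyway. Second, we cannot rely on these regressions being monotone, so they might cancel on the observed interval. We bound each of them above and below by a single functional of the factor's law, in a form that can be summed over factors.

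\textbf{Related literature:} Existing ways to extrapolate an MTE curve use full support (Heckman and Vytlacil, 2005), parametric or additively separable curves (Brinch, Mogstad and Wiswall, 2017), or shape restrictions that deliver bounds (Mogstad, Santos and Torgovitsky, 2018). Factor models for selection are due to Carneiro, Hansen and Heckman (2003) and Aakvik, Heckman and Vytlacil (2005). We use no auxiliary measurements of the factors. Analytic and quasi-analytic continuation has been used to weaken support conditions in random coefficient models, by assuming a logit error (Fox et al., 2012) or by restricting the latent laws (Gautier and Hoderlein, 2015; Gaillac and Gautier, 2021). We borrow that idea for our first result, but restrict only the law of the sum. We know of no earlier sharp rate for extrapolating a nearly flat MTE curve.

On the probabilistic side, Linnik and Ostrovskii (1977) study the summands of a given law, and Kagan, Linnik and Rao (1973) study regressions between linear forms that are constant on the whole line. Efron (1965) proves that the regression of a summand on the sum is monotone when the summands are log-concave, which we do not assume. We use theorems of Cram\'er (1936) and Levinson (1936) and a construction of Ingham (1934). The expansion in Section~\ref{sec:direction} is a version of the small-variance expansion of Chesher (1984) and of Tweedie's formula (Efron, 2011), with the law of the sum held fixed.

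\textbf{Organization of the paper:} Section~\ref{sec:framework} gives the model and treats exact flatness. Section~\ref{sec:stability} gives the stability bound and the confidence intervals. Section~\ref{sec:direction} discusses the projected test, and Section~\ref{sec:conclusion} concludes. All proofs are in Supplement~\ref{app:proofs}.

\section{Framework}\label{sec:framework}

\subsection{The MTE Model and Selection on Gains}

We condition on a value of the covariates $X$ and suppress it. Every object below may depend on that value in an arbitrary way, so additive separability is not imposed. The observed outcome is $Y=DY(1)+(1-D)Y(0)$, and $Z$ is the instrument.

\begin{assumption}[MTE Model]\label{ass:mte}
The potential outcomes are integrable, $D=\mathbf 1\{\nu(Z)\ge T\}$, and $(Y(0),Y(1),T)$ is independent of $Z$. The resistance $T$ has distribution function $F$ and a continuous positive density $f$. The support of $P=F(\nu(Z))$ contains a compact interval $I\subset(0,1)$ of positive length.
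\end{assumption}

We call $F$ the \emph{link} and write $\varphi$ for its characteristic function. Let $\MTE(u)=\E[Y(1)-Y(0)\mid F(T)=u]$ and $\ATE=\int_0^1\MTE(u)\,du$. By the local instrumental variables formula (Heckman and Vytlacil, 2005), $\E[Y\mid Z]=\E[Y\mid P]$ and
\begin{equation}\label{eq:liv}
\E[Y\mid P=p]=\E[Y(0)]+\int_0^p\MTE(u)\,du .
\end{equation}
We always use this continuous version of the regression. The null of no essential heterogeneity is
\[
H_0:\quad \MTE(u)=\ATE\quad\text{for almost every }u\in(0,1).
\]

\begin{assumption}[Independent Factors]\label{ass:factor}
For some finite $J$, $T=A_1+\dots+A_J$ with independent integrable $A_j$. For some constants $\mu,\rho_1,\dots,\rho_J$, the expected gain is
\[
G:=\E[Y(1)-Y(0)\mid A_1,\dots,A_J]=\mu+\sum_{j=1}^J\rho_jA_j .
\]
\end{assumption}

\begin{assumption}[One-Sided Sorting]\label{ass:sign}
The loadings $\rho_j$ are all nonpositive or all nonnegative.
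\end{assumption}

A factor is \emph{loaded} if $\rho_j\ne0$. Its \emph{range} is the diameter of its support. Nonpositive loadings mean that whatever raises a person's gain also lowers her resistance. Neither assumption restricts selection on the level of $Y(0)$.

\begin{example}[Roy model with independent costs]\label{ex:roy}
A person knows her expected gain $G$ and an independent cost $V$. She takes the treatment if $\nu(Z)+\varrho G\ge V$, where $\varrho>0$ is unknown. Both assumptions hold with $A_1=-\varrho G$, $A_2=V$, $\rho_1=-1/\varrho$ and $\rho_2=0$.
\end{example}

\begin{example}[Linear factor model]
Suppose that both potential outcomes and the cost are linear in finitely many independent factors, so that gains and costs may be correlated. Factors that do not enter $T$ integrate out, and Assumption~\ref{ass:factor} holds.
\end{example}

\subsection{From the Affine Restriction to the Null}

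For a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, let $\mathcal F_\omega$ be the set of links with a finite mean such that, for some $C<\infty$,
\[
|\varphi(s)|+|\varphi'(s)|\le Ce^{-\omega(|s|)},\qquad s\in\mathbb R .
\]
The probit, logit, complementary log-log and finite-mean Student densities extend holomorphically to a strip, with $(1+|z|)|f(z)|$ integrable along horizontal lines. Shifting the contour of integration puts each of them in $\mathcal F_\omega$ with $\omega(s)=cs$ for some $c>0$.

\begin{theorem}\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{(Sufficiency.)} Let $\int_1^\infty\omega(s)s^{-2}ds=\infty$, let $F\in\mathcal F_\omega$, and let Assumptions~\ref{ass:mte} and~\ref{ass:factor} hold. If $\E[Y\mid P=p]$ is affine on $I$, then $H_0$ holds. If Assumption~\ref{ass:sign} also holds, then $G$ is almost surely constant.
\item[(ii)] \emph{(Sharpness.)} Let $\int_1^\infty\omega(s)s^{-2}ds<\infty$ and $\bar p\in(0,1)$. There is a Roy model as in Example~\ref{ex:roy}, with binary outcomes and a link in $\mathcal F_\omega$, whose MTE on $(0,\bar p]$ is a constant different from the ATE.
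\end{enumerate}
\end{theorem}

Corollaries 2.1 and 2.2 of LMS recover $H_0$ from full conditional support, or from full marginal support together with additive separability. Part~(i) replaces these conditions by the factor structure. Neither the link nor the index $\nu$ has to be known.

\begin{remark}[Content of the assumptions]
Under Assumption~\ref{ass:mte} alone, the link is a normalization. Under Assumption~\ref{ass:factor} it is the law of a sum of independent terms, and conditions on it are substantive, also outside the observed range. The assumption generally excludes gains that are nonlinear in a continuous factor, such as those from a probit outcome equation. Its strength depends on the link. A probit link forces all factors to be normal, by Cram\'er's theorem. A logit link admits arbitrarily many discrete factors, as Proposition~\ref{prop:sharp} shows.
\end{remark}

\section{Stability and Inference}\label{sec:stability}

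\subsection{A Sharp Bound on the Extrapolation Error}

In this section the link belongs to the generalized logistic family of Prentice (1976),
\begin{equation}\label{eq:link}
f(t)\ \propto\ \frac{e^{\lambda_-t}}{(1+e^t)^{\lambda_-+\lambda_+}},\qquad \lambda_-,\lambda_+>0 .
\end{equation}
The left and right tails decay at rates $\lambda_-$ and $\lambda_+$, and the logit is $\lambda_-=\lambda_+=1$. Write $\lmin$ and $\lmax$ for the smaller and larger rate, and $\kappa=\lmin/(\lambda_-+\lambda_+)$.

For a line with coefficients $b=(b_0,b_1)$, put $e_b(p)=\E[Y\mid P=p]-b_0-b_1p$ and
\begin{equation}\label{eq:delta}
\delta(b)=\sup_{I'}\ |I'|\min_{p\in I'}|e_b(p)|,
\end{equation}
where $I'$ ranges over closed subintervals of $I$. This is the area of the largest rectangle under the graph of $|e_b|$ on $I$. It is at most $\int_I|e_b|$, so the next theorem also holds with any $L^q(I)$ distance, $q\ge1$, in place of $\delta(b)$.

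\begin{theorem}\label{thm:stable}
Suppose that Assumptions~\ref{ass:mte}--\ref{ass:sign} hold, the link is \eqref{eq:link}, and $Y(0),Y(1)\in[0,1]$. There is a constant $C_*$, depending only on $\lambda_-$, $\lambda_+$ and $I$, such that for every line with $|b_1|\le1$,
\[
\int_0^1|\MTE(u)-b_1|\,du\ \le\ C_*\,\delta(b)^{\kappa}.
\]
If every loaded factor has range at most $d$, the left side is also at most $C_*e^{\lmax d}\delta(b)$.
\end{theorem}

The constant does not depend on the number of factors, on their laws, or on how strongly people respond to gains. The bound covers the ATE and every other average of the MTE with bounded weights, such as the effects on the treated and the untreated.

To see where $\kappa$ comes from, consider a rare type whose resistance is raised by a large amount $a$. The type must fit inside the right tail of the link, so its share is at most of order $e^{-\lambda_+a}$. A member of the type is at the margin in the observed range only if the rest of her resistance is near $-a$, which has probability of order $e^{-\lambda_-a}$. The type can therefore move the ATE by $e^{-\lambda_+a}$ while moving the regression by $e^{-(\lambda_-+\lambda_+)a}$. The same holds for an unusually eager type, with the tails exchanged. Theorem~\ref{thm:stable} says that no other configuration hides more. The next result makes the example exact.

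\begin{prop}[Sharpness]\label{prop:sharp}
Fix the link \eqref{eq:link}, the interval $I$ and an integer $k\ge1$. There are $c,C>0$ such that, for every small $\epsilon>0$, some model with binary outcomes and at most $k$ loaded factors satisfies Assumptions~\ref{ass:mte} and~\ref{ass:factor} and
\[
|\ATE|\ge c\,\epsilon^{\lmin},\qquad
\big|\Pr(Y=1\mid D,\,P=p)-\tfrac12\big|\le C\epsilon^{\lambda_-+\lambda_++k-1}\quad(p\in I).
\]
For $k=1$ it is a Roy model as in Example~\ref{ex:roy}.
\end{prop}

Take $b=(1/2,0)$. The case $k=1$ shows that $\kappa$ cannot be increased. Large $k$ shows that Theorem~\ref{thm:stable} fails for every positive exponent if Assumption~\ref{ass:sign} is dropped.

\subsection{Honest Confidence Intervals}

We observe $n$ independent copies of $(Y,D,Z)$ from one covariate cell, with $Z$ of fixed dimension. Fix the link \eqref{eq:link}, the interval $I$ and $0<\pi_0\le1/|I|$. Let $\mathcal M$ consist of the models that satisfy the conditions of Theorem~\ref{thm:stable}, have an affine index $\nu$ with unknown coefficients, and have $\Pr(P\in I')\ge\pi_0|I'|$ for all intervals $I'\subset I$. A confidence interval is \emph{honest} if it covers the ATE with probability at least $1-\alpha$ in every model in $\mathcal M$.

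With $H$ ranging over open and closed half-spaces, let
\[
\hat S=\min_{b\in[-1,1]^2}\ \sup_H\Big|\frac1n\sum_{i=1}^n(Y_i-b_0-b_1D_i)\mathbf 1\{Z_i\in H\}\Big|,
\]
and let $\hat b$ be a measurable minimizer. Thus $\hat b_1$ is an instrumental variables estimate and $\hat S$ is a test statistic for the affine restriction.

\begin{theorem}\label{thm:ci}
Let $\alpha\in(0,1/2)$. The constants below do not depend on $n$ or on the model in $\mathcal M$.
\begin{enumerate}
\item[(i)] \emph{(Attainability.)} For a suitable $C$, the interval $\hat b_1\pm C(\hat S+n^{-1/2})^\kappa$ is honest for every $n$. Its expected length is at most $C'n^{-\kappa/2}$ in every model in $\mathcal M$ that satisfies $H_0$.
\item[(ii)] \emph{(Optimality.)} There is a model in $\mathcal M$ satisfying $H_0$ in which every honest interval has expected length at least $c\,n^{-\kappa/2}$.
\item[(iii)] \emph{(Role of sorting.)} If coverage is also required without Assumption~\ref{ass:sign}, the expected length in that model is at least $c_\tau n^{-\tau}$ for every $\tau>0$.
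\end{enumerate}
\end{theorem}

A small test statistic therefore does support reading the instrumental variables estimate as the ATE. For the logit, however, the margin of error is of order $n^{-1/4}$ and not $n^{-1/2}$. The theorem is a statement about rates: our proof uses compactness and gives no numerical value for $C$.

\section{The Direction of Weak Selection on Gains}\label{sec:direction}

Let $\psi(p)=\int_0^p[\MTE(u)-\ATE]\,du$ be the deviation from the affine restriction. Let $\Sigma=\sum_j\rho_j\mathrm{Var}(A_j)$, summed over loaded factors, be the covariance of gain and resistance.

\begin{prop}\label{prop:direction}
Suppose that Assumptions~\ref{ass:mte} and~\ref{ass:factor} hold.
\begin{enumerate}
\item[(i)] If the link is the probit, then $\psi(p)=-\Sigma f(F^{-1}(p))$.
\item[(ii)] Let $F\in\mathcal F_\omega$ with $\omega(s)=cs$, $c>0$. If Assumption~\ref{ass:sign} holds and every loaded factor has range at most $d\le1$, then
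\[
\sup_{0<p<1}\big|\psi(p)+\Sigma f(F^{-1}(p))\big|\le C\,d\,|\Sigma|,
\]
where $C$ depends only on the link.
\end{enumerate}
\end{prop}

Part~(i) is the familiar curve of the normal selection model (Bj\"orklund and Moffitt, 1987). Part~(ii) shows that the same formula describes weak selection under any of the standard links. For the logit, $f(F^{-1}(p))=p(1-p)$.

Now restore the covariates. Write $\Delta(X)$ for the conditional ATE, and let $P=F(Z^\top\gamma)$, where $Z$ includes a constant and $X$. The $\gamma$-derivative of the residual used by LMS is $-\Delta(X)f(Z^\top\gamma)Z$, and their statistic projects out its span. They interpret the lost directions as reparameterizations of the null. By Proposition~\ref{prop:direction}, however, weak selection on gains with $\sqrt n\,\Sigma_n(X)\to\Sigma_\infty(X)$ has local drift $-\Sigma_\infty(X)f(Z^\top\gamma)$. This lies in the projected span whenever
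\[
\Sigma_\infty(x)=\Delta(x)(v_0+v_1^\top x)\quad\text{for some }v_0,v_1 .
\]
Both drift terms in Theorem 3.2(iii) of LMS then vanish, and the local limit equals the null limit. This covers the textbook case of a constant $\Delta\neq0$ and a constant covariance. It does not cover their simulation designs, in which $\Delta$ varies with $X$.

\begin{remark}[Keeping the direction]
One can put $D$ in place of $P$ in the residual, as in $\hat S$. The conditional mean of the residual given $Z$ is unchanged. The residual no longer depends on $\gamma$, so it has no first-stage score to project out.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When gains and resistance share independent factors, a smooth link prevents essential heterogeneity from being confined to the unobserved part of the propensity score's range. For generalized logistic links and one-sided sorting, the tails of the link determine how much can be nearly hidden, and we have found the exact exponent. Explicit constants, the optimal rate for the ATE away from the null, and inference with continuous covariates remain open.

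\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aakvik, A., J. Heckman and E. Vytlacil (2005). Estimating treatment effects for discrete outcomes when responses to treatment vary. \emph{J. Econometrics} 125, 15--51.

Bj\"orklund, A. and R. Moffitt (1987). The estimation of wage gains and welfare gains in self-selection models. \emph{Rev. Econ. Stat.} 69, 42--49.

Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. \emph{J. Polit. Econ.} 125, 985--1039.

Carneiro, P., K. Hansen and J. Heckman (2003). Estimating distributions of treatment effects with an application to the returns to schooling and measurement of the effects of uncertainty on college choice. \emph{Int. Econ. Rev.} 44, 361--422.

Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica} 52, 865--872.

Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.} 41, 405--414.

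Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36, 272--279.

Efron, B. (2011). Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 1602--1614.

Fox, J., K. Kim, S. Ryan and P. Bajari (2012). The random coefficients logit model is identified. \emph{J. Econometrics} 166, 204--212.

Gaillac, C. and E. Gautier (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.

Gautier, E. and S. Hoderlein (2015). A triangular treatment effect model with random coefficients in the selection equation. arXiv:1109.0362.

Heckman, J., D. Schmierer and S. Urzua (2010). Testing the correlated random coefficient model. \emph{J. Econometrics} 158, 177--203.

Heckman, J., S. Urzua and E. Vytlacil (2006). Understanding instrumental variables in models with essential heterogeneity. \emph{Rev. Econ. Stat.} 88, 389--432.

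Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.

Ingham, A. (1934). A note on Fourier transforms. \emph{J. London Math. Soc.} 9, 29--32.

Kagan, A., Yu. Linnik and C. R. Rao (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

Levinson, N. (1936). On a class of non-vanishing functions. \emph{Proc. London Math. Soc.} (2) 41, 393--407.

Li, Y., M. Mao and X. Song (2026). Testing for essential heterogeneity in the marginal treatment effects model. arXiv:2610.34198.

Linnik, Yu. and I. Ostrovskii (1977). \emph{Decomposition of Random Variables and Vectors}. AMS.

Low, M. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.

Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica} 86, 1589--1619.

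Prentice, R. (1976). A generalization of the probit and logit methods for dose response curves. \emph{Biometrics} 32, 761--768.

van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Proofs}\label{app:proofs}

We write $\hat g(s)=\int e^{ist}g(t)\,dt$. A \emph{split} is a pair of independent integrable variables $A,B$ with $A+B=T$. For a split, let $\varphi_A$ be the characteristic function of $A$, and define
\[
m(t)=\E[A\mid T=t],\quad h=fm,\quad h_0(t)=\E[Af(t-A)],\quad \mathcal Lg(t)=g(t)-\E[g(t-A)].
\]
We have $\hat h(s)=\E[Ae^{isT}]=\E[Ae^{isA}]\,\E[e^{isB}]$ and $\hat h_0(s)=\E[Ae^{isA}]\varphi(s)$. Therefore
\begin{equation}\label{eq:fixed}
\hat h=\hat h_0+(1-\varphi_A)\hat h,\qquad\text{that is,}\qquad h=h_0+\mathcal Lh .
\end{equation}
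A subscript $j$ refers to the split $(A_j,T-A_j)$. Assumption~\ref{ass:factor} gives
\begin{equation}\label{eq:sum}
\MTE(F(t))=\mu+\sum_j\rho_jm_j(t).
\end{equation}

\subsection{Proof for Section~\ref{sec:framework}}

\begin{lemma}\label{lem:key}
For every split, $|\hat h(s)|\le|\varphi'(s)|+\big(\E|A|\,\E|B|\,|\varphi(s)|\big)^{1/2}$.
\end{lemma}

\begin{proof}
Put $x=\E[Ae^{isT}]$ and $y=\E[Be^{isT}]$. Then $x+y=-i\varphi'(s)$, and independence gives $xy=\E[Ae^{isA}]\,\E[Be^{isB}]\,\varphi(s)$. Since $x^2=x(x+y)-xy$,
\[
|x|^2\le|x|\,|\varphi'(s)|+\E|A|\,\E|B|\,|\varphi(s)| .
\]
Solving this inequality for $|x|$ proves the claim.
\end{proof}

We use the following theorem of Levinson (1936). Let $\omega$ be nondecreasing with $\int_1^\infty\omega(s)s^{-2}ds=\infty$. If $g\in L^1(\mathbb R)$ satisfies $|\hat g(s)|\le Ce^{-\omega(|s|)}$ and vanishes almost everywhere on a nonempty open interval, then $g=0$ almost everywhere.

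\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Part (i).} By \eqref{eq:liv}, the MTE equals a constant $b_1$ almost everywhere on $I$. By \eqref{eq:sum}, the integrable function
\[
g(t)=f(t)\{\MTE(F(t))-b_1\}=(\mu-b_1)f(t)+\sum_j\rho_jh_j(t)
\]
vanishes almost everywhere on $F^{-1}(I)$. Lemma~\ref{lem:key} gives $|\hat g(s)|\le Ce^{-\omega(|s|)/2}$. Levinson's theorem, applied with $\omega/2$, gives $g=0$, which is $H_0$.

Under $H_0$, $\E[G\mid T]$ is constant. Hence
\[
0=\Cov(G,F(T))=\sum_j\rho_j\Cov(A_j,\bar F_j(A_j)),\qquad \bar F_j(a)=\E[F(a+T-A_j)].
\]
Each $\bar F_j$ is strictly increasing, so the $j$th covariance is positive unless $A_j$ is constant. Under Assumption~\ref{ass:sign}, every loaded factor is therefore constant.

\emph{Part (ii).} Fix $\epsilon\in(0,1)$ and put $n_k=\lceil\omega(2^{k+1})\rceil$. Convergence of the integral gives $\sum_kn_k2^{-k}<\infty$. Following Ingham (1934), let $W$ be a sum of independent variables, of which $n_k$ are uniform on $[-e2^{-k},e2^{-k}]$ for each $k\ge k_0$. Choose $k_0$ so that $|W|\le\epsilon/2$. For $k\ge k_0$ and $2^k\le|s|\le2^{k+1}$, the bound $|\sin x/x|\le1/|x|$ gives $|\varphi_W(s)|\le e^{-n_k}\le e^{-\omega(|s|)}$.

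Let $W'$ be a copy of $W$, let $V,V'$ be standard exponential, and let $A$ be Bernoulli$(\epsilon)$, all independent. Set $B=W+W'+\epsilon V'-V$ and $T=A+B$. The density of $T$ is continuous and positive. Its characteristic function is $\varphi_W^2$ times a characteristic function with bounded derivative. Thus $|\varphi|+|\varphi'|\le C|\varphi_W|$, and $F\in\mathcal F_\omega$.

The density of $\epsilon V'-V$ is $e^t/(1+\epsilon)$ for $t\le0$, so that of $B$ is proportional to $e^t$ for $t\le-\epsilon$. Take $Y(0)=A$ and $Y(1)=0$. For $t\le-\epsilon$, Bayes' rule gives
\[
\MTE(F(t))=-\frac{\epsilon e^{-1}}{1-\epsilon+\epsilon e^{-1}}\ne-\epsilon=\ATE .
\]
Finally, $F(-\epsilon)\to1$ as $\epsilon\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stability}}

The link is now \eqref{eq:link}. Constants $c,C>0$ may change from line to line and never depend on the split. Let $\operatorname{cl}(a)=\max(-1,\min(a,1))$. A split is \emph{centered} if $\E[\operatorname{cl}(A)]=0$. Any split can be centered by moving a constant from $A$ to $B$, which changes $m$ by a constant. For a centered split, put
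\[
w(a)=\min(a^2,|a|),\qquad r=\E[w(A)],\qquad q=\E[\min(A^2,1)]\le r .
\]
For functions holomorphic near the strip $|\operatorname{Im}z|\le1/4$, define
\[
\|g\|_{(k)}=\sup_{|y|\le1/4}\sum_{l=0}^k\int|g^{(l)}(t+iy)|\,dt .
\]
These norms are invariant under real translations, and $|g^{(l)}(z)|\le\|g\|_{(l+1)}$ on the strip.

\begin{lemma}\label{lem:norm}
For every centered split, every $x\ge0$ and every $k\ge0$,
\begin{gather}
\Pr(|A|\ge x)+\Pr(|B|\ge x)\le Ce^{-\lmin x},\label{eq:tail}\\
\|h\|_{(k)}\le C_k\,r,\qquad \|h-h_0\|_{(k)}\le C_k\,qr.\label{eq:norm}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: Tails.} Centering implies $\Pr(A>-1)\ge1/2$ and $\Pr(A<1)\ge1/2$. By independence, $\Pr(|B|>x)\le2\Pr(|T|>x-1)$ for $x\ge1$. Hence $\Pr(|B|\le x_0)\ge1/2$ for some $x_0$ that depends only on the link. It follows that $\Pr(|A|\ge x)\le2\Pr(|T|\ge x-x_0)$. This proves \eqref{eq:tail}. In particular, each moment of $A$ and $B$ is uniformly bounded.

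\emph{Step 2: A preliminary bound.} The density $f$ is holomorphic for $|\operatorname{Im}z|<\pi$, and shifting the contour gives $|\varphi(s)|+|\varphi'(s)|\le Ce^{-2|s|}$. By Lemma~\ref{lem:key}, $|\hat h(s)|\le Ce^{-|s|}$. Fourier inversion therefore extends $h$ holomorphically to $|\operatorname{Im}z|<1$. Also $|\hat h''|\le\E[|A|T^2]\le C$, so for $0<\epsilon\le1$,
\[
|\hat h'(s)|\le\epsilon^{-1}\big(|\hat h(s)|+|\hat h(s+\epsilon)|\big)+C\epsilon .
\]
Taking $\epsilon=e^{-|s|/2}$ gives $|\hat h'(s)|\le Ce^{-|s|/2}$. The function $h^{(l)}(\cdot+iy)$ is the inverse transform of $(-is)^le^{sy}\hat h(s)$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|g\|_{L^1}\le C(\|\hat g\|_{L^2}+\|\hat g'\|_{L^2})$ for any $g$. Hence $\|h\|_{(k)}\le C_k$, and likewise $\|f\|_{(k)}\le C_k$.

\emph{Step 3: Improving the bound.} By centering,
\begin{align*}
h_0(z)&=\E[Af(z-A)-\operatorname{cl}(A)f(z)],\\
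\mathcal Lg(z)&=\E[g(z)-g(z-A)-\operatorname{cl}(A)g'(z)].
\end{align*}
Use Taylor's formula with integral remainder on $\{|A|\le1\}$ and the triangle inequality on $\{|A|>1\}$. This yields
\[
\|h_0\|_{(k)}\le2r\|f\|_{(k+1)},\qquad \|\mathcal Lg\|_{(k)}\le3q\|g\|_{(k+2)} .
\]
Identity \eqref{eq:fixed} extends to the strip by analyticity. Together with Step~2, it gives $\|h\|_{(k)}\le C_k(r+q)\le 2C_kr$ for every $k$. Applying it again gives $\|h-h_0\|_{(k)}\le3q\|h\|_{(k+2)}\le C_kqr$.
\end{proof}

The next lemma is the main estimate. One functional $Q$ bounds $m'$ above on a complex rectangle, and bounds a fixed linear functional of $m'$ below. Both bounds are preserved under sums with positive weights.

\begin{lemma}\label{lem:twosided}
Let $\lambda_-=\lambda_+=\lambda$. For a centered split put $Q=\E[w(A)e^{-\lambda|A|}]$. There is an $R_0=R_0(\lambda)$ such that, for each $R\ge R_0$ and every centered split,
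\begin{enumerate}
\item[(a)] $|m'(z)|\le CQ$ on $\Omega_R=\{z:|\operatorname{Re}z|<R+1,\ |\operatorname{Im}z|<1/4\}$;
\item[(b)] $\displaystyle\int_{-R}^R\{f(t)-f(R)\}\,m'(t)\,dt\ge cQ$.
\end{enumerate}
The constants depend only on $\lambda$ and $R$.
\end{lemma}

\begin{proof}
Here $f(t)\propto\cosh(t/2)^{-2\lambda}$. Put $\ell=-f'/f$, so that $\ell(z)=\lambda\tanh(z/2)$. On the strip, $\ell$ and $\ell'$ are bounded and $|f(z)|$ lies between two positive multiples of $e^{-\lambda|\operatorname{Re}z|}$. In particular, $m=h/f$ is holomorphic there. For $M\ge1$, let $Q_M=\E[w(A)e^{-\lambda|A|};|A|>M]$.

\emph{Step 1: The remainder.} We claim that, with $C$ independent of $M$,
\begin{equation}\label{eq:qr}
qr\le2e^{\lambda M}rQ+CQ_M .
\end{equation}
Write $qr=\E[\min(A^2,1)w(A')]$, where $A'$ is an independent copy of $A$. Each of the events $\{|A|\le M\}$ and $\{|A'|\le M\}$ contributes at most $e^{\lambda M}rQ$. On the remaining event, the integrand is $|A'|\le\max(|A|,|A'|)$. By symmetry, that event contributes at most $2\E[|A'|;|A'|\ge|A|>M]$. By \eqref{eq:tail}, $\E[|A'|;|A'|\ge x]\le Cxe^{-\lambda x}$ for $x\ge1$. Conditioning on $A$ gives \eqref{eq:qr}. Since $r\le C$, the case $M=1$ gives $qr\le CQ$.

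\emph{Step 2: Proof of (a).} Differentiation gives
\[
(h_0/f)'(z)=\E\Big[A\,\frac{f(z-A)}{f(z)}\{\ell(z)-\ell(z-A)\}\Big].
\]
On $\Omega_R$, the ratio has modulus at most $Ce^{-\lambda|A|}$ and the term in braces has modulus at most $C\min(|A|,1)$. So $|(h_0/f)'|\le CQ$. By \eqref{eq:norm} and Step~1, $|((h-h_0)/f)'|\le Cqr\le CQ$ on $\Omega_R$. This proves (a).

\emph{Step 3: The leading term in (b).} Define $\Lambda_R(g)=\int_{-R}^R\ell(t)g(t)\,dt$. Integration by parts shows that the left side of (b) equals $\Lambda_R(h)$. Since $f$ is even, $\Lambda_R(h_0)=\E[\chi_R(|A|)]$, where
\[
\chi_R(a)=a\int_0^R\ell(t)\{f(t-a)-f(t+a)\}\,dt,\qquad a\ge0 .
\]
The integrand is nonnegative. Let $t\ge1$. The interval $[\,|t-a|,t+a]$ contains $[\max(t,a),t+a]$, which has length at least $\min(a,1)$ and on which $\ell\ge\ell(1)$. Hence
\[
f(t-a)-f(t+a)=f(t-a)\Big\{1-\exp\Big(-\int_{|t-a|}^{t+a}\ell\Big)\Big\}\ge c\min(a,1)\,e^{-\lambda|t-a|}.
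\]
Let $R\ge M\ge2$. Integrating over $[1,2]$ gives $\chi_R(a)\ge c\,w(a)e^{-\lambda a}$ for all $a\ge0$. For $a>M$, integrating over $[M-1,M]$ gives $\chi_R(a)\ge c\,w(a)e^{\lambda(M-a)}$. We average these two bounds, and bound the remainder by \eqref{eq:norm} and \eqref{eq:qr}:
\[
\Lambda_R(h_0)\ge c_1(Q+e^{\lambda M}Q_M),\qquad |\Lambda_R(h-h_0)|\le C_1(e^{\lambda M}rQ+Q_M).
\]
Here $c_1$ and $C_1$ depend only on $\lambda$. Fix $M\ge2$ with $c_1e^{\lambda M}\ge C_1$, and then $r_0>0$ with $C_1e^{\lambda M}r_0\le c_1/2$. We obtain $\Lambda_R(h)\ge c_1Q/2$ whenever $r\le r_0$ and $R\ge M$.

\emph{Step 4: Splits with $r\ge r_0$.} By \eqref{eq:tail}, the pairs of laws of centered splits form a tight set. This set is weakly closed, hence compact. By uniform integrability, $r$ and $\Lambda_\infty(h)=\E[A\ell(A+B)]$ are continuous on it. Since $\E[\ell(T)]=0$,
\[
\Lambda_\infty(h)=\Cov(A,\bar\ell(A)),\qquad \bar\ell(a)=\E[\ell(a+B)].
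\]
The function $\bar\ell$ is strictly increasing. The covariance is therefore positive unless $A$ is constant, and a centered constant is $0$ and has $r=0$. Thus $\Lambda_\infty(h)\ge c_2>0$ on the compact set $\{r\ge r_0\}$. Moreover,
\[
|\Lambda_\infty(h)-\Lambda_R(h)|\le\lambda\,\E[|A|;|T|>R]\le C\Pr(|T|>R)^{1/2}.
\]
Choose $R_0\ge M$ so that this is at most $c_2/2$ for $R\ge R_0$. Since $Q\le C$, (b) follows for these splits as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Write $\delta=\delta(b)$ and $e=e_b$. Sums run over the loaded factors. Let $d_j$ be the range of $A_j$. The range of a sum of independent variables is the sum of their ranges, and $|G|\le1$. Hence
\begin{equation}\label{eq:range}
\sum_j|\rho_j|d_j\le2 .
\end{equation}

\emph{Step 1: Reduction to a symmetric link.} Put $\lambda=(\lambda_-+\lambda_+)/2$ and $\theta=(\lambda_--\lambda_+)/2$. Let $\tilde\E$ denote expectation under the probability measure whose density is proportional to $\exp(-\theta T)$. Under this measure the factors remain independent, and $T$ has the density \eqref{eq:link} with both rates equal to $\lambda$. The regressions $m_j$ are unchanged, because the density is a function of $T$. Center each split under the new measure, and put
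\[
Q_j=\tilde\E[w(A_j)\exp(-\lambda|A_j|)],\qquad N=\sum_j|\rho_j|Q_j,\qquad \bar m=\sum_j|\rho_j|m_j .
\]
Centering implies $|A_j|\le d_j$. By \eqref{eq:sum} and Assumption~\ref{ass:sign}, $\MTE(F(t))$ equals $\bar m(t)$ or $-\bar m(t)$, up to an additive constant.

\emph{Step 2: The observed interval controls $N$.} Fix $R\ge R_0(\lambda)$ with $F^{-1}(I)\subset[-R,R]$, and suppose that $N>0$. Sum the bounds of Lemma~\ref{lem:twosided} with weights $|\rho_j|$. The function $g=\bar m'/N$ is then holomorphic on $\Omega_R$, with
\[
\sup_{\Omega_R}|g|\le C,\qquad \max_{[-R,R]}|g|\ge c .
\]
By Montel's theorem, the functions with these two properties form a compact family. By the identity theorem, none of them vanishes identically on $F^{-1}(I)$. So $\max_{F^{-1}(I)}|g|$ is bounded away from zero on the family. By Cauchy's estimate, the family is also uniformly Lipschitz on $[-R,R]$. Hence there is a $\zeta>0$, depending only on the link and $I$, such that $|g\circ F^{-1}|\ge\zeta$ on some interval $I'\subset I$ of length $5\zeta$. By \eqref{eq:liv},
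\[
|e''(u)|=|\MTE'(u)|=\frac{N\,|g(F^{-1}(u))|}{f(F^{-1}(u))}\ge cN,\qquad u\in I'.
\]
If $N=0$, the bound $|e''|\ge cN$ holds trivially on any $I'\subset I$ of that length.

Divide $I'$ into five intervals of length $\zeta$. By \eqref{eq:delta}, the first, third and fifth each contain a point at which $|e|\le\delta/\zeta$. The mean value theorem for the first and second divided differences at these points gives $u_0,u_1\in I'$ with $|e'(u_0)|\le2\delta/\zeta^2$ and $|e''(u_1)|\le3\delta/\zeta^3$. Consequently,
\begin{equation}\label{eq:observe}
N\le C\delta,\qquad |\MTE(u_0)-b_1|\le C\delta .
\end{equation}

\emph{Step 3: Bounding the whole curve.} Return to the original measure and put $t_0=F^{-1}(u_0)$. Let $r_j=\E[w(A_j-a_j)]$, where the shift $a_j$ centers the $j$th split under this measure. Lemma~\ref{lem:norm} bounds both the $L^1$ norm and the supremum of the corresponding $h_j$ by $Cr_j$. Since $f$ is bounded away from zero on $F^{-1}(I)$,
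\[
\E|m_j(T)-m_j(t_0)|\le Cr_j .
\]
The left side does not depend on the centering. The convex function $\mathcal H(a)=\int_0^a\operatorname{cl}$ satisfies $w/2\le\mathcal H\le w$, and $a_j$ minimizes $a\mapsto\E[\mathcal H(A_j-a)]$. Hence $r_j\le2\E[w(A_j)]$. With \eqref{eq:sum} and \eqref{eq:observe}, this gives
\begin{equation}\label{eq:L1}
\int_0^1|\MTE(u)-b_1|\,du\le C\delta+C\sum_j|\rho_j|\,\E[w(A_j)] .
\end{equation}

\emph{Step 4: Interpolation.} The original law of $A_j$ has density $\exp(\theta a)/\tilde\E[\exp(\theta A_j)]$ with respect to its new law. The denominator is at least $\exp(-|\theta|)/2$, by the first sentence of the proof of Lemma~\ref{lem:norm}. Note that $\lambda+|\theta|=\lmax$ and $\lambda-|\theta|=\lmin$. For any $x\ge0$, splitting the expectation at $|A_j|=x$ gives
\begin{align}
\E[w(A_j)]&\le C\exp(\lmax x)\,Q_j+Cd_j\,\tilde\E\big[\exp(|\theta||A_j|);|A_j|>x\big]\label{eq:cut}\\
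&\le C\exp(\lmax x)\,Q_j+Cd_j\exp(-\lmin x).\notag
\end{align}
The last step uses \eqref{eq:tail} under the new measure, where the tail rate is $\lambda$. By \eqref{eq:range}, \eqref{eq:observe} and \eqref{eq:L1},
\[
\int_0^1|\MTE(u)-b_1|\,du\le C\{\delta\exp(\lmax x)+\exp(-\lmin x)\}.
\]
If $0<\delta<1$, choose $x=\log(1/\delta)/(\lambda_-+\lambda_+)$. Both terms in braces then equal $\delta^\kappa$. If $\delta=0$, let $x\to\infty$. If $\delta\ge1$, use that the left side is at most $2$. For the second assertion of the theorem, take $x=d$, so that the last term of \eqref{eq:cut} vanishes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Exchanging the labels of the two treatments replaces $T$ by $-T$ and $P$ by $1-P$, and exchanges $\lambda_-$ and $\lambda_+$. We may therefore assume $\lambda_+=\lmin$.

\emph{Step 1: The factors.} For $\epsilon<1/k$, put $\eta=\epsilon^{\lambda_+}/(4k)$, $a_j=-\log(j\epsilon)$ and $S_jg(t)=g(t-a_j)$, for $j=1,\dots,k$. Since $(\log f)'\ge-\lambda_+$, we have $\eta S_jf\le f/(4k)$. Define, by Neumann series in $L^1$,
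\[
f_B=(1+\eta)^k\prod_{j=1}^k(1+\eta S_j)^{-1}f .
\]
In the expansion of the product, the terms other than $f$ have absolute sum at most $\{(1-1/(4k))^{-k}-1\}f\le f/3$. So $f_B$ is positive, and it integrates to one. Let $B$ have density $f_B$, and let $\xi_1,\dots,\xi_k$ be Bernoulli with odds $\eta$, all independent. Convolution with the law of $a_j\xi_j$ is the operator $(1+\eta S_j)/(1+\eta)$. Hence $T=B+\sum_ja_j\xi_j$ has density $f$, and
\[
f(t)\Pr(\xi_j=1\mid T=t)=\eta S_j(1+\eta S_j)^{-1}f(t).
\]

\emph{Step 2: Expansion.} For $x<0$ we have $f(x)=\sum_{l\ge0}\beta_le^{(\lambda_-+l)x}$, where the coefficients $\beta_l$ grow at most polynomially. Let $\bar t=F^{-1}(\max I)$, and take $\epsilon$ so small that $k\epsilon e^{\bar t}\le1/2$. For $t\le\bar t$, the double series converges absolutely and gives
\begin{equation}\label{eq:series}
f(t)\Pr(\xi_j=1\mid T=t)=\sum_{l\ge0}\beta_le^{(\lambda_-+l)t}\,p_j(\lambda_-+l),\qquad p_j(v)=\frac{\eta(j\epsilon)^v}{1+\eta(j\epsilon)^v}.
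\end{equation}
Also $\Pr(\xi_j=1)=p_j(0)$.

\emph{Step 3: The loadings.} Let $v$ range over $0$ and the $k-1$ values $\lambda_-+l$ with $0\le l\le k-2$. As $\epsilon\to0$, the $k\times k$ matrix with entries $p_j(v)/(\eta\epsilon^v)$ tends to the generalized Vandermonde matrix $(j^v)$, which is nonsingular. For small $\epsilon$ we can therefore choose $g_1,\dots,g_k$ with
\[
\sum_j|g_j|=\tfrac12,\qquad\sum_jg_jp_j(0)\le-c\eta,\qquad\sum_jg_jp_j(\lambda_-+l)=0\quad(0\le l\le k-2).
\]
Put $G=\sum_jg_j\xi_j$. Given the factors, let $Y(0)$ be Bernoulli$(1/2)$ and $Y(1)$ be Bernoulli$(1/2+G)$. Then $\ATE\le-c\eta$. In the weighted sum of \eqref{eq:series}, only the terms with $l\ge k-1$ survive. Since $f(t)\ge ce^{\lambda_-t}$ for $t\le\bar t$, we obtain on that half-line
\[
|\MTE(F(t))|\le C\eta(\epsilon e^t)^{\lambda_-+k-1}/f(t)\le C\epsilon^{\lambda_++\lambda_-+k-1}.
\]
Finally, $\Pr(Y=1\mid D=0,P=p)=1/2$ and $\Pr(Y=1\mid D=1,P=p)=1/2+p^{-1}\int_0^p\MTE$. For $k=1$, the only loading is $g_1/a_1<0$, as in Example~\ref{ex:roy}.
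\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
\emph{Part (i).} Let $U_n$ be the supremum, over $b\in[-1,1]^2$ and half-spaces $H$, of the absolute difference between the sample and population means of $(Y-b_0-b_1D)\mathbf 1\{Z\in H\}$. It is at most the sum of three such suprema over bounded VC classes. Hence $\E[U_n]\le C_0n^{-1/2}$, where $C_0$ depends only on the dimension of $Z$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

The population mean equals $\E[e_b(P)\mathbf 1\{Z\in H\}]$. For a closed interval $I'\subset I$, the event $\{P\in I'\}$ is a difference of two nested half-spaces. If $\min_{I'}|e_b|>0$, then $e_b$ has one sign on $I'$, and so
\[
\pi_0|I'|\min_{I'}|e_b|\le\big|\E[e_b(P);P\in I']\big| .
\]
This holds for all $b$, which gives $\delta(\hat b)\le2(\hat S+U_n)/\pi_0$. By Markov's inequality, $U_n\le C_0/(\alpha\sqrt n)$ with probability at least $1-\alpha$. Theorem~\ref{thm:stable} now gives coverage. Under $H_0$, the line $b=(\E[Y(0)],\ATE)$ has $e_b=0$, so $\hat S\le U_n$. Jensen's inequality gives the bound on the expected length.

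\emph{Parts (ii) and (iii).} We use the standard two-point argument (Low, 1997). Choose $\nu$ and the law of $Z$ so that $P$ is uniform on $I$. In the null model, let both potential outcomes be fair coins independent of $T$. This model is in $\mathcal M$ and has $\ATE=0$. Compare it with the model of Proposition~\ref{prop:sharp}, with $\epsilon^{\lambda_-+\lambda_++k-1}=c'n^{-1/2}$ for a small constant $c'$.

The law of $(D,Z)$ is the same in the two models. The Kullback--Leibler divergence of Bernoulli$(1/2+x)$ from Bernoulli$(1/2)$ is at most $4x^2$. By Pinsker's inequality, for small $c'$ the two samples are within $(1-2\alpha)/2$ in total variation. Consider an interval with coverage $1-\alpha$ in both models. Under the null model, it contains both values of the ATE with probability at least $(1-2\alpha)/2$. Its expected length there is thus at least
\[
c\,\epsilon^{\lmin}\ \ge\ c_k\,n^{-\lmin/\{2(\lambda_-+\lambda_++k-1)\}} .
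\]
For $k=1$ the second model is in $\mathcal M$, which proves (ii). Taking $k$ large proves (iii).
\end{proof}

\subsection{Proof for Section~\ref{sec:direction}}

\begin{proof}[Proof of Proposition~\ref{prop:direction}]
\emph{Part (i).} Cram\'er's (1936) theorem states that independent variables with a normal sum are each normal or constant. Hence $\MTE(F(t))=\ATE+\Sigma t$. The claim follows from $\int_{-\infty}^txf(x)\,dx=-f(t)$.

\emph{Part (ii).} Consider one loaded factor $A$, shifted to have mean zero. Then $|A|\le d$, and its variance satisfies $\sigma^2\le d$. Taylor's formula gives
\[
|1-\varphi_A|\le\tfrac12\sigma^2s^2,\qquad |\hat h_0|\le\sigma^2|s||\varphi|,\qquad |\hat h_0-is\sigma^2\varphi|\le\tfrac12d\sigma^2s^2|\varphi| .
\]
Lemma~\ref{lem:key} gives $|\hat h|\le Ce^{-c|s|/2}$. Substituting this in \eqref{eq:fixed} gives $|\hat h|\le C\sigma^2e^{-c|s|/3}$. Substituting again gives $|\hat h-\hat h_0|\le C\sigma^4s^2e^{-c|s|/3}$. Hence
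\[
|\hat h(s)-is\sigma^2\varphi(s)|\le Cd\sigma^2s^2e^{-c|s|/3}.
\]
We also have
\[
\E[A;T\le t]+\sigma^2f(t)=\frac1{2\pi}\int e^{-ist}\,\frac{\hat h(s)-is\sigma^2\varphi(s)}{-is}\,ds .
\]
Indeed, both sides have derivative $h+\sigma^2f'$, and both tend to zero as $t\to-\infty$ by the Riemann--Lebesgue lemma. The right side is at most $Cd\sigma^2$ in absolute value. With all loaded factors shifted to mean zero, $\psi(F(t))=\sum_j\rho_j\E[A_j;T\le t]$. Assumption~\ref{ass:sign} gives $\sum_j|\rho_j|\sigma_j^2=|\Sigma|$, and summing over $j$ completes the proof.
\end{proof}

\end{document}
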